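\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Gopt}{G_{\mathrm{opt}}}

\title{Scheduling Graphs in the Cloud:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stream processing jobs are graphs, and a cluster that runs them pays for every edge that it splits between two machines. Ghaderi, Shakkottai and Srikant proposed a randomized, non-preemptive scheduler for such jobs. Their main theorem bounds its steady-state queues and cost, assuming Poisson arrivals, exponential service times, a load strictly inside the capacity region, and suitable parameters, including a large bias added to the queues. We give a short proof based on a single one-step drift inequality. It uses no spectral gap, conductance bound or adiabatic theorem, and it needs a weaker condition on the bias. The statement requires one correction: the static solution used as a benchmark must remain a time-sharing of feasible packings when it is scaled up by the slack in the load. The original argument uses this property without imposing it, and we show that the theorem is false without it. With it, we obtain both bounds with their original constants.
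\end{abstract}

\noindent\textbf{Keywords:} Graph Partitioning, Randomized Scheduling, Lyapunov Drift, Poisson Equation

\section{Introduction}\label{sec:intro}

A stream processing job, such as a Storm topology, is a graph whose nodes are tasks and whose edges carry data. A cluster must give each task a slot on some machine, and an edge whose ends lie on different machines loads the network. Since jobs come and go at random, the scheduler has to choose between starting a job early and holding it until a cheaper placement opens up.

Ghaderi, Shakkottai and Srikant~\cite{GSS} modeled this choice as a queueing problem and proposed the Dynamic Graph Partitioning (DGP) algorithm. DGP reserves groups of slots at random. It keeps a reservation with a probability that increases with the backlog and decreases with the number of split edges. Their main result, \cite[Theorem~2]{GSS}, bounds the queues and the partitioning cost of DGP in steady state.

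The difficulty in the analysis is feedback. If the queues were frozen, the reservations would settle to a product-form distribution of nearly maximum weight. But the queues move, and the reservations determine how. The argument in~\cite{GSS} tracks the conditional distribution of the reservations given the queues. It bounds a spectral gap by Cheeger's inequality, compares successive equilibria, invokes an adiabatic theorem, and estimates a burn-in time. That part is presented there as a sketch.

We do not track this distribution. We subtract from the usual Lyapunov function a term that solves one finite linear system, a Poisson equation. In the drift, this term exchanges the weight of the current reservations for its equilibrium mean. To control the term, it is enough to know that the frozen system can be emptied by deleting its reservations one at a time.

\subsection{Related Work}

We know of no proof of the theorem other than the one in~\cite{GSS}. Our statements about that paper refer to its arXiv version of February 2015; we have not examined the journal version. Its treatment of time scales comes from work on queue-based CSMA~\cite{RSS,GS,SS}, as does the use of slowly growing weights with a common floor.

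The closest work in method is that of Castiel, Borst, Miclo, Simatos and Whiting~\cite{CBMSW} and of Castiel~\cite{Castiel}, who use the Poisson equation of a frozen CSMA chain. They obtain scaling limits over finite horizons, using spectral estimates on a region where all queues are large. We need an inequality that holds at every state, and we get it from a hitting time.

The general devices are classical. Poisson equations with a slowly moving parameter are standard in stochastic approximation~\cite{BMP}; see~\cite{Schweitzer,GM} for their perturbation theory and their solution by hitting times. For queues in an exogenous environment, perturbed Lyapunov functions appear in~\cite{BK} and the Poisson equation in~\cite{HG}. Our last step is a drift-plus-penalty argument~\cite{Neely}. The product form in Step~1, and the handling of unused reservations and of the floor in Step~3, follow~\cite{GSS}. They are proved again here. What is new is Step~2 as applied to this problem, and the resulting Lyapunov function.

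\subsection{Main Contributions}

\begin{itemize}
\item \textbf{A Short Proof.} We prove stability and both bounds of \cite[Theorem~2]{GSS}, with the same constants, for the corrected benchmark of Definition~\ref{def:static} (Theorem~\ref{thm:main}). Beyond elementary probability, we quote only Foster's criterion and its companion bound on stationary expectations.

\item \textbf{A Weaker Condition on the Bias.} Our lower bound on the bias $h$ does not involve the temperature $\beta$, and it has a smaller power of the accuracy parameter $1/\epsilon$. For the parameter scaling considered in~\cite{GSS}, this allows a gap of $O(\beta^{b})$ from the best achievable cost, in place of $O(\beta^{b^2/4})$. Here $b\in(0,1)$ is the exponent in the weight function (Corollary~\ref{cor:opt}).

\item \textbf{A Necessary Correction.} With the benchmark as printed in~\cite{GSS}, both bounds fail on a cluster of two machines (Proposition~\ref{prop:counter}). So the literal statement cannot be proved. Our correction imposes the property of the benchmark that the original proof uses, and it changes nothing when that property already holds.
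\end{itemize}

\subsection{Notations}

For a function on a finite set, $\|\cdot\|$ is the maximum norm; for a matrix, it is the induced operator norm. We write $\pi g$ for the mean of $g$ under a distribution $\pi$, and $v_{\min}$, $v_{\max}$ for the extreme entries of a vector $v$. Inequalities between vectors are componentwise. For a discrete-time chain in state $S$, primes mark the next state, $\E_S$ is the conditional expectation, and $\Delta\Phi(S)=\E_S[\Phi(S')]-\Phi(S)$. The argument $\infty$ denotes steady state.

\section{System Model and Definitions}\label{sec:model}

The model is that of~\cite{GSS}.

\medskip\noindent\emph{Cluster and Jobs:}
The machines have $M$ slots in total. There are finitely many job types $j$, each given by a graph $(V_j,E_j)$ with $1\le |V_j|<M$. Jobs of type $j$ arrive in a Poisson process of rate $\lambda_j>0$ and need exponential service of rate $\mu_j>0$, all independently. Their load is $\rho_j=\lambda_j/\mu_j$, and $Q_j(t)$ counts those waiting or in service. We choose the unit of time so that
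\begin{equation}\label{eq:time}
\sum_j\lambda_j+M\mu_{\max}=1 .
\end{equation}
This affects neither the loads nor the steady state.

\medskip\noindent\emph{Templates:}
A template $A$ of type $j$ is an injective map from $V_j$ to the slots. Its cost $b_A$ is the number of edges whose ends it sends to different machines. The largest cost of a template is $b_{\max}$.

\medskip\noindent\emph{Configurations:}
A configuration $C$ is a set of templates that use disjoint slots, so $|C|\le M$. The set of configurations, which includes $\emptyset$, is $\calC$. A template in the current configuration is \emph{actual} if it holds a job and \emph{virtual} otherwise. For a vector $x$ indexed by templates, put
\[
z_j(x)=\sum_{A\text{ of type }j}x_A,\qquad G(x)=\sum_A x_Ab_A .
\]
We identify a configuration with its incidence vector. Thus $z_j(C)$ is its number of templates of type $j$, and $G(C)$ is its cost, virtual templates included.

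\medskip\noindent\emph{System State:}
The state $S$ consists of the queue vector, the configuration, and the subset of templates that are actual. Only finitely many states share a queue vector.

\section{Problem Formulation}\label{sec:problem}

The aim is to keep the queues stable while making $\E[G(C(\infty))]$ small. In~\cite{GSS} this average cost is written $\E[\sum_A x_A(\infty)b_A]$.

\begin{definition}[Capacity Region]
Let $\calX$ be the convex hull of $\calC$, that is, the set of time-sharings of configurations. The capacity region is $\Lambda=\{z(x):x\in\calX\}$.
\end{definition}

\begin{definition}[Static Partitioning Problem]\label{def:static}
Given $\delta^\star>0$ with $(1+\delta^\star)\rho\in\Lambda$, let $x^\star$ minimize $G(x)$ subject to $z(x)\ge\rho$ and
\begin{equation}\label{eq:realizable}
(1+\delta^\star)\,x\in\calX .
\end{equation}
\end{definition}

This problem is always feasible: choose $y\in\calX$ with $z(y)=(1+\delta^\star)\rho$ and take $x=y/(1+\delta^\star)$.

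In~\cite{GSS}, the place of \eqref{eq:realizable} is taken by the weaker constraints $x\ge0$ and $z(x)\in\Lambda$. We call that version the \emph{printed problem}. It limits the number of templates, but it does not require the chosen templates to fit together. Step~3 of the proof in~\cite{GSS} nevertheless bounds the maximum weight of a configuration from below by the weight of $(1+\delta^\star)x^\star$, and \eqref{eq:realizable} is what justifies this. If some optimal solution of the printed problem satisfies \eqref{eq:realizable}, the two problems have the same value.

We also compare the algorithm with
\[
\Gopt=\min\{G(x):x\in\calX,\ z(x)\ge\rho\}.
\]
No stable Markov scheduler has a smaller average cost, because its mean configuration is feasible for this problem.

\section{The Low Complexity Algorithm and Its Performance}\label{sec:algorithm}

Fix $b\in(0,1)$ and let $f(s)=(\log s)^{1-b}$ for $s\ge1$, with the convention $f(0)=0$. On $[e,\infty)$ the function $f$ is increasing and concave, and $f'(s)\le1/s$. The algorithm has positive parameters $\alpha,\beta,\epsilon$ and a bias $h\ge e$. For a queue vector $q$, write
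\[
f_j(q)=f(h+q_j),\qquad F(q)=f(h+q_{\max}).
\]
The weight and the acceptance probability of a template $A$ of type $j$ are
\begin{equation}\label{eq:weight}
w_A(q)=\alpha\max\Big\{f_j(q),\frac{\epsilon}{8M}F(q)\Big\}-b_A,
\qquad
p_A(q)=\frac{e^{w_A(q)/\beta}}{1+e^{w_A(q)/\beta}} .
\end{equation}

\medskip\noindent\textbf{Dynamic Graph Partitioning (DGP)~\cite{GSS}.}
Each template of type $j$, actual or virtual, expires at rate $\mu_j$. Below, $q'$ is the queue vector just after the event.
\begin{enumerate}
\item \emph{Arrival of type $j$.} The job joins its queue. If there are at least $|V_j|$ free slots, a template $A$ of type $j$ is drawn uniformly among those that use only free slots. It is added as a virtual template with probability $p_A(q')$.
\item \emph{Expiry of a template $A$ of type $j$.} The template is removed, and its job, if any, leaves. The same template is put back as a virtual template with probability $p_A(q')$.
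\item \emph{After either event.} If a job of type $j$ is waiting and a virtual template of type $j$ exists, one such job is placed in one such template, chosen at random.
\end{enumerate}

As in~\cite{GSS}, the system starts empty. By induction on events, a waiting job and a virtual template of the same type never coexist. Hence
\begin{equation}\label{eq:actual}
\text{exactly }\min\{q_j,z_j(C)\}\text{ templates of type $j$ are actual.}
\end{equation}

To state the result, let $m(C)$ be the number of slots left free by $C$, and define a probability distribution on $\calC$ by
\begin{equation}\label{eq:gamma}
\gamma(C)\ \propto\ m(C)!\,\prod_j\rho_j^{\,z_j(C)} .
\end{equation}
Put $\hat K_2=f'(h)\sum_j\rho_j$ and $\hat K_3=Mf(M+h)$, and
\[
R=\alpha(\hat K_2+\hat K_3)-\beta\log\gamma_{\min}+\epsilon b_{\max}.
\]
Finally, define two constants that do not depend on $\alpha,\beta,\epsilon,h$:
\[
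K=M\log(6e/\mu_{\min}),\qquad C_0=(4K)^{1/b}(8M)^{1/(b(1-b))}.
\]

\begin{theorem}\label{thm:main}
Let $(1+\delta^\star)\rho\in\Lambda$ with $0<\delta^\star<1$, and let $x^\star$ be as in Definition~\ref{def:static}. Assume
\begin{equation}\label{eq:param}
\alpha\le\beta,\qquad \epsilon\le\delta^\star,\qquad \log h\ge C_0\,\epsilon^{-1/(b(1-b))}.
\end{equation}
Then the system is positive recurrent under DGP, and
\begin{align}
\sum_j\E[f(h+Q_j(\infty))]&\le\frac{2}{\rho_{\min}\delta^\star}\Big(\hat K_2+\hat K_3-\frac\beta\alpha\log\gamma_{\min}+\frac{1+\delta^\star/2}{\alpha}G(x^\star)+\frac\epsilon\alpha b_{\max}\Big),\label{eq:queue}\\
\E[G(C(\infty))]&\le G(x^\star)+\alpha(\hat K_2+\hat K_3)-\beta\log\gamma_{\min}+\epsilon b_{\max}.\label{eq:cost}
\end{align}
More generally, every $x\in(1-\epsilon/4)\calX$ satisfies
\begin{equation}\label{eq:master}
\E[G(C(\infty))]+\alpha\sum_j\big(z_j(x)-\rho_j\big)\,\E[f(h+Q_j(\infty))]\le G(x)+R .
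\end{equation}
\end{theorem}

The next corollary, proved in Appendix~\ref{app:cor}, measures the cost against $\Gopt$.

\begin{corollary}\label{cor:opt}
Under the assumptions of Theorem~\ref{thm:main},
\[
\E[G(C(\infty))]\le\Gopt+R+\epsilon Mb_{\max}/\delta^\star .
\]
In particular, let $\alpha=\beta^2$, $h=\exp(\beta^{-1/(1-b)})$ and $C_0^{b(1-b)}\beta^b\le\epsilon\le\delta^\star$. As $\beta\to0$ with the system, $b$ and $\delta^\star$ fixed,
\[
\sum_j\E[f(Q_j(\infty))]=O(\beta^{-2}),\qquad \E[G(C(\infty))]\le\Gopt+O(\epsilon).
\]
\end{corollary}

\noindent\emph{Remark 1. Comparison with the original statement.}
Theorem~2 of~\cite{GSS} assumes $\alpha\le\beta<1$, $\epsilon\le\delta^\star$ and
\[
\log h\ge C_0\,\beta^{-1}\epsilon^{-(2-b+1/b)/(1-b)},
\]
where the large constant $C_0$ also depends on the system and on $b$. These conditions imply \eqref{eq:param}. Its conclusions are \eqref{eq:queue} and \eqref{eq:cost}, with the smaller quantity $f(Q_j(\infty))$ on the left of \eqref{eq:queue}, and with $\hat K_2$ allowed to be as large as $f'(h)(M+\sum_j\rho_j)$. For small $\beta$, Corollary~\ref{cor:opt} covers the choice $\epsilon=\beta^{b^2/4}$ of \cite[Corollary~1]{GSS}.

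\medskip\noindent\emph{Remark 2. The benchmark has to be corrected.}
The following is deduced from \eqref{eq:master} in Appendix~\ref{app:counter}. It also shows that merely replacing the printed value by $\Gopt$ does not repair the theorem.

\begin{proposition}\label{prop:counter}
Take two machines with three slots each, one job type whose graph is a single edge, $\rho=2.1$ and $\delta^\star=0.4$. For every $b$ and every choice of the constant $C_0$, there are parameters satisfying the assumptions of \cite[Theorem~2]{GSS} for which both of its bounds fail, when $G(x^\star)$ is the value of the printed problem. Its queue bound also fails when $G(x^\star)$ is replaced by $\Gopt$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

We prove Theorem~\ref{thm:main}. By \eqref{eq:time} we may uniformize at rate one and work with the resulting discrete-time chain, which has the same stationary distributions. One step from a state with queues $q$ and configuration $C$ has three parts.
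\begin{itemize}
\item[(a)] An event is drawn. With probability $\lambda_j$ it is an arrival of type $j$, together with its proposed template $A$ if one fits. For each $A\in C$ of type $j$, with probability $\mu_j$ it is the expiry of $A$. Otherwise nothing happens. The law of the event depends only on $C$.
\item[(b)] The queue vector becomes $q'$, where $\|q'-q\|\le1$.
\item[(c)] If the event involves a template $A$, a coin of bias $p_A(q')$ decides whether $A$ belongs to the next configuration $C'$.
\end{itemize}

\noindent\emph{Definition: the frozen chain.}
For fixed $q$, let $P_q$ be the transition matrix on $\calC$ given by (a) and (c) with coins of bias $p_A(q)$. Let
\[
W_q(C)=\sum_{A\in C}w_A(q),\qquad W_q^\star=\max_{C\in\calC}W_q(C),\qquad D(q)=\alpha F(q)+b_{\max}.
\]
We write $f_j$, $F$, $D$ for the values at the current queue vector $q$. By \eqref{eq:param}, $F\ge f(h)\ge1/\epsilon\ge1$.

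\medskip\noindent\emph{Proof Outline.}
\begin{itemize}
\item[] \emph{Step 1:} The equilibrium mean of $W_q$ under $P_q$ is close to $W_q^\star$.
\item[] \emph{Step 2:} There is a function whose drift under the true chain is, up to a small error, that mean minus the current weight.
\item[] \emph{Step 3:} Subtracting this function from a queue potential gives a Lyapunov function.
\end{itemize}

\subsection*{Step 1: The Frozen Chain in Equilibrium}

\begin{proposition}\label{prop:frozen}
The distribution $\pi_q(C)=\gamma(C)e^{W_q(C)/\beta}/Z$, where $Z$ normalizes, is invariant for $P_q$. Moreover $\pi_qW_q\ge W_q^\star+\beta\log\gamma_{\min}$.
\end{proposition}

\begin{proof}
Let $A$ be a template of type $j$ that fits in the $m=m(C)$ free slots of $C$. There are $N=m!/(m-|V_j|)!$ such templates, so by \eqref{eq:weight} and \eqref{eq:gamma},
\[
\frac{P_q(C,C\cup\{A\})}{P_q(C\cup\{A\},C)}=\frac{\lambda_jp_A(q)/N}{\mu_j(1-p_A(q))}=\frac{\rho_j}{N}e^{w_A(q)/\beta}=\frac{\pi_q(C\cup\{A\})}{\pi_q(C)} .
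\]
These are the only moves, so detailed balance holds. Next, $W_q=\beta\log Z+\beta\log(\pi_q/\gamma)$, and $\pi_q\log(\pi_q/\gamma)\ge0$ by Jensen's inequality. Hence $\pi_qW_q\ge\beta\log Z$, and $Z\ge\gamma_{\min}e^{W_q^\star/\beta}$.
\end{proof}

\subsection*{Step 2: A Correction Term for the Moving Queues}

\begin{proposition}\label{prop:corrector}
There are functions $\phi_q:\calC\to\mathbb R$, with $\|\phi_q\|=o(q_{\max})$ as $q_{\max}\to\infty$, such that in every state
\[
\E_S[\phi_{q'}(C')]-\phi_q(C)\ \ge\ \pi_qW_q-W_q(C)-\frac\epsilon8D .
\]
\end{proposition}

We will take $\phi_q=B_q^{-1}W_q$, where $B_q$ acts on functions $\psi:\calC\to\mathbb R$ by
\[
B_q\psi=\psi-P_q\psi+\psi(\emptyset).
\]
Averaging under $\pi_q$ shows that
\begin{equation}\label{eq:poisson}
B_q\psi=g\quad\Longrightarrow\quad \psi(\emptyset)=\pi_qg\quad\text{and}\quad P_q\psi-\psi=\pi_qg-g .
\end{equation}
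Two estimates are needed: $B_q^{-1}$ is not too large, and the weights move very little in one step.

\begin{lemma}\label{lem:inverse}
For every $q$, the operator $B_q$ is invertible and $\|B_q^{-1}\|\le e^{KF(q)}$.
\end{lemma}

\begin{proof}
Since $\alpha\le\beta$ and $b_A\ge0$, we have $w_A(q)/\beta\le F$. So from any nonempty configuration the frozen chain $(C_k)$ deletes a template with probability at least $r=\mu_{\min}e^{-F}/2$. From any start it therefore visits $\emptyset$ within $M$ steps with probability at least $r^M$. The hitting time $\tau$ of $\emptyset$ thus has mean at most $Mr^{-M}$. If $B_q\psi=g$, then \eqref{eq:poisson} and optional stopping give
\[
\psi(C)=\pi_qg+\E\Big[\sum_{0\le k<\tau}\big(g(C_k)-\pi_qg\big)\,\Big|\,C_0=C\Big].
\]
Hence $\|\psi\|\le3Mr^{-M}\|g\|$. In particular $B_q$ is injective, and so invertible. Finally, $3Mr^{-M}\le(6e^F/\mu_{\min})^M\le e^{KF}$ because $F\ge1$.
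\end{proof}

\begin{lemma}\label{lem:slow}
Let $\sigma=2e^{-4KF(q)}$. If $\|q'-q\|\le1$, then $|w_A(q')-w_A(q)|\le\alpha\sigma$ for every template $A$.
\end{lemma}

\begin{proof}
Put $n=h+q_{\max}$ and $a=(\epsilon/(8M))^{1/(1-b)}<1$. Then $\frac{\epsilon}{8M}f(n)=f(n^a)$, so for $A$ of type $j$,
\[
w_A(q)=\alpha f(t)-b_A,\qquad t=\max\{h+q_j,\ n^a\}.
\]
The condition on $h$ in \eqref{eq:param} says exactly that $a(\log h)^b\ge4K$. Thus
\[
\log t\ge a\log n=a(\log n)^bF\ge4KF .
\]
Passing from $q$ to $q'$ changes $t$ by at most one, and so changes $f(t)$ by at most $1/(t-1)\le2/t\le\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:corrector}]
Let $\phi_q=B_q^{-1}W_q$. Since $\|W_q\|\le MD$, Lemma~\ref{lem:inverse} gives
\begin{equation}\label{eq:size}
\|\phi_q\|\le MDe^{KF}.
\end{equation}
This is $o(q_{\max})$ because $F=o(\log q_{\max})$.

Let $\|q'-q\|\le1$. The logistic function is $\frac14$-Lipschitz and $\alpha\le\beta$, so Lemma~\ref{lem:slow} gives $|p_A(q')-p_A(q)|\le\sigma/4$. The true step, $P_q$ and $P_{q'}$ update the configuration by the same rule, apart from the bias of the coin in (c). Therefore
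\begin{equation}\label{eq:coin}
\big|\E_S[\phi_q(C')]-P_q\phi_q(C)\big|\le\sigma\|\phi_q\|,
\qquad
\|(P_{q'}-P_q)\phi_q\|\le\sigma\|\phi_q\| .
\end{equation}
Subtracting the equations that define $\phi_{q'}$ and $\phi_q$ gives
\[
B_{q'}(\phi_{q'}-\phi_q)=(W_{q'}-W_q)+(P_{q'}-P_q)\phi_q .
\]
Here $\|W_{q'}-W_q\|\le M\alpha\sigma\le\sigma MD$. Also $\|B_{q'}^{-1}\|\le e^{2KF}$, because $F(q')\le F+1\le2F$. With \eqref{eq:size} and \eqref{eq:coin}, this yields $\|\phi_{q'}-\phi_q\|\le2\sigma MDe^{3KF}$. Adding the first estimate in \eqref{eq:coin},
\[
\big|\E_S[\phi_{q'}(C')]-P_q\phi_q(C)\big|\le3\sigma MDe^{3KF}=6Me^{-KF}D\le\frac\epsilon8D .
\]
For the last inequality, $M\ge2$ gives $e^K\ge(6e)^M\ge48M$, and then $e^{KF}\ge(48M)^{1/\epsilon}\ge48M/\epsilon$. The proposition follows, since $P_q\phi_q-\phi_q=\pi_qW_q-W_q$ by \eqref{eq:poisson}.
\end{proof}

\subsection*{Step 3: The Drift Inequality}

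We use two standard facts about an irreducible chain on a countable set and a function $\Phi$ that is bounded below \cite[Theorems~11.3.4 and~14.3.7]{MT}.
\begin{itemize}
\item[(F1)] If $\Delta\Phi$ is finite everywhere and at most $-1$ outside a finite set, the chain is positive recurrent.
\item[(F2)] If the chain is positive recurrent and $\Delta\Phi\le v-u$ for functions $u,v\ge0$, then $\E[u(S(\infty))]\le\E[v(S(\infty))]$.
\end{itemize}
Our chain is irreducible on the states reachable from the empty state, because it can always return there. First let every template expire without being put back. Then, for each type in turn, let one job arrive, accept its template, and reuse that template until the queue is empty, at which point it is dropped.

Define
\[
V(q)=\sum_j\frac1{\mu_j}\sum_{k=1}^{q_j}f(h+k),\qquad \Phi(S)=\alpha V(q)-\phi_q(C).
\]
Since $V(q)\ge q_{\max}$ and $\|\phi_q\|=o(q_{\max})$, the function $\Phi$ is bounded below. By \eqref{eq:actual},
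\begin{equation}\label{eq:dV}
\Delta V=\sum_j\Big(\rho_jf(h+q_j+1)-\min\{q_j,z_j(C)\}f_j\Big)\le\sum_j\big(\rho_j-z_j(C)\big)f_j+\hat K_2+\hat K_3 .
\end{equation}
Indeed, $f(h+q_j+1)\le f_j+f'(h)$ by concavity. There are at most $M$ virtual templates, and one of type $j$ can exist only if $q_j<M$, in which case $f_j\le f(M+h)$.

By \eqref{eq:weight} and $|C|\le M$,
\begin{equation}\label{eq:floor}
W_q(C)\le\alpha\sum_jz_j(C)f_j-G(C)+\frac\epsilon8D .
\end{equation}
Combine \eqref{eq:dV} and \eqref{eq:floor} with Propositions~\ref{prop:frozen} and~\ref{prop:corrector}. The terms in $z_j(C)$ cancel, leaving
\[
\Delta\Phi\le\alpha\sum_j\rho_jf_j-G(C)-W_q^\star+\frac\epsilon4D+\alpha(\hat K_2+\hat K_3)-\beta\log\gamma_{\min}.
\]
A single template for a longest queue is a configuration of weight at least $\alpha F-b_{\max}$, so $D\le W_q^\star+2b_{\max}$. Also, for $x\in(1-\epsilon/4)\calX$,
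\[
(1-\epsilon/4)W_q^\star\ge\sum_Ax_Aw_A(q)\ge\alpha\sum_jz_j(x)f_j-G(x).
\]
Hence, in every state and for every $x\in(1-\epsilon/4)\calX$,
\begin{equation}\label{eq:drift}
\Delta\Phi\le G(x)+R-G(C)-\alpha\sum_j\big(z_j(x)-\rho_j\big)f_j .
\end{equation}

Since $\epsilon\le\delta^\star<1$, we have $1+\delta^\star/2\le(1-\epsilon/4)(1+\delta^\star)$. The set $\calX$ is convex and contains $0$, so by \eqref{eq:realizable} both $x^\star$ and $(1+\delta^\star/2)x^\star$ lie in $(1-\epsilon/4)\calX$.

Take $x=(1+\delta^\star/2)x^\star$ in \eqref{eq:drift}. Then $z_j(x)-\rho_j\ge\rho_{\min}\delta^\star/2$ for all $j$, so the right side tends to $-\infty$ as $q_{\max}\to\infty$. Now (F1) gives positive recurrence and (F2) gives \eqref{eq:queue}. In particular each $f_j$ has a finite stationary mean. We can therefore apply (F2) to \eqref{eq:drift} for any admissible $x$, collecting the positive terms in $v$ and the negative ones in $u$, and obtain \eqref{eq:master}. The choice $x=x^\star$ gives \eqref{eq:cost}. This proves Theorem~\ref{thm:main}.\qed

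\section{Conclusions}

The stability of DGP and its trade-off between queues and cost follow from the single inequality \eqref{eq:drift}, once the static benchmark is required to satisfy \eqref{eq:realizable}. The separation of time scales reduces to a comparison of two numbers. The frozen chain empties in mean time at most $e^{KF}$, while one step changes a weight by at most $2\alpha e^{-4KF}$. Against the best achievable cost $\Gopt$, our bound has the extra term $\epsilon Mb_{\max}/\delta^\star$. We have not determined whether that term can be removed.

\appendix

\section{Proof of Corollary~\ref{cor:opt}}\label{app:cor}

Let $x^\circ\in\calX$ attain $\Gopt$, let $\theta=\epsilon/\delta^\star\le1$, and set
\[
x=(1-\epsilon/4)\big((1-\theta)x^\circ+\theta(1+\delta^\star)x^\star\big)\in(1-\epsilon/4)\calX .
\]
Then $z(x)\ge(1-\epsilon/4)(1+\epsilon)\rho\ge\rho$. Since $0\le G\le Mb_{\max}$ on $\calX$, we also have $G(x)\le\Gopt+\theta Mb_{\max}$. The first claim now follows from \eqref{eq:master}.

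The stated parameters satisfy \eqref{eq:param}, and they give $f(h)=1/\beta$ and $\beta\le\epsilon$. Hence $R=O(\beta+\epsilon)=O(\epsilon)$. The first claim and \eqref{eq:queue} give the two estimates.\qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Here $M=6$, $b_{\max}=1$ and $\Lambda=[0,3]$, which contains $(1+\delta^\star)\rho=2.94$. The printed problem has value $0$: spread the mass $2.1$ evenly over the templates of cost zero. However, each machine holds at most one such template at a time, so $G(C)\ge|C|-2$ for every configuration. It follows that $\Gopt\ge0.1$. Equality holds, as one can keep two templates of cost zero at all times and add a third template for a tenth of the time.

Let $\epsilon=\beta\to0$. For each $\beta$, choose $h$ large enough for both \eqref{eq:param} and the condition in~\cite{GSS}. Then choose $\alpha\le\beta$ so small that
\[
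\alpha\big(f'(h)(M+\rho)+Mf(M+h)\big)\to0 .
\]
Thus $R\to0$, even with the larger $\hat K_2$ allowed in~\cite{GSS}. By Theorem~\ref{thm:main} the system is positive recurrent. In steady state jobs leave at rate $\lambda$, so the mean number of actual templates is $\rho$. Therefore $\E[G(C(\infty))]\ge\rho-2=0.1$. The printed cost bound tends to $0$, so it fails.

For the queue bound, apply \eqref{eq:master} with $x$ equal to $1-\epsilon/4$ times a configuration of two templates of cost zero. This gives
\[
0.1\le R+(0.1+\epsilon/2)\,\alpha\,\E[f(h+Q(\infty))].
\]
For integers $k\ge1$ we have $h+k\le(h+1)k$, so $f(h+k)\le f(h+1)+f(k)$ by subadditivity of $s\mapsto s^{1-b}$. The same inequality holds for $k=0$. Since $\alpha f(h+1)\to0$,
\[
\liminf\ \alpha\,\E[f(Q(\infty))]\ge1 .
\]
With $G(x^\star)$ equal to either $0$ or $\Gopt=0.1$, the queue bound of~\cite{GSS} would instead give
\[
\limsup\ \alpha\,\E[f(Q(\infty))]\le\frac{2\cdot1.2\cdot0.1}{2.1\cdot0.4}=\frac27 .
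\]
So it fails for both values.\qed

\end{document}
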